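# Objective Dimension: Characterizing Nash Learnability in Heterogeneous Multi-Agent Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning an approximate Nash equilibrium among $N$ agents with unrelated rewards takes $2^{\Omega(N)}$ samples. We determine which kinds of shared latent objectives remove this curse. Each agent evaluates a common latent outcome with a utility from a class $\mathcal U$, while outcomes and transitions depend arbitrarily on the joint action. We prove a dichotomy governed by a Rademacher-type parameter of $\mathcal U$, the *objective dimension* $d(\epsilon)$. If it is finite at every scale, then at any fixed accuracy, horizon and number of states and actions, $O(\log N)$ episodes of random play and $O(N\log N)$ time yield an approximate Markov Nash equilibrium. Otherwise every learner needs $2^{\Omega(N)}$ episodes. For every class that is not affinely one-dimensional, the objective dimension also gives the exponent of the sample complexity, up to a rescaling of $\epsilon$ and a factor $O(\log^2(1/\epsilon))$. For mixtures of $K\ge2$ latent objectives and large $N$, the exponent is $\Theta(K/\epsilon^2)$, and it is the same for arbitrary Lipschitz utilities of these objectives.

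## 1 Introduction

Agents in multi-agent reinforcement learning (MARL) often care about the same few things, such as throughput, safety and energy, and disagree on how to trade them off. Sun and Shi (2025) model this form of *objective heterogeneity* in their Latent Objective Discovery (LOD) framework. There the vector of $N$ rewards is $\Gamma F$ plus noise, where $F$ lists $K$ latent objectives and each row of $\Gamma$ holds one agent's mixing weights. They observe that value functions inherit this factorization, and they train $K$ shared critics accordingly. The premise is that a population with few underlying objectives is easier to train than an arbitrary one.

**Limitations of Existing Theory for Latent Objectives.** The analysis of LOD is asymptotic and bounds neither the number of samples nor an agent's gain from deviating. General theory does not fill the gap. Nash equilibria of unrestricted games require $2^{\Omega(N)}$ samples (Rubinstein, 2016). The usual ways around this bound weaken the goal to a correlated equilibrium, assume a potential, or restrict how actions interact. Latent objectives do none of these. Two objectives already allow direct conflict, and each can be an arbitrary function of exponentially many joint actions. This leaves the following question:

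<p align="center"><i>Which latent objective structures make Nash equilibria learnable in a large population, and at what cost?</i></p>

**Our Contribution: A Characterization via the Objective Dimension.** We answer the question for all utility classes, linear or not. The relevant quantity is the number of agents whose utilities a common outcome can move, on average, by $\epsilon$ in independently chosen random directions.

- **Structure.** Every strategy profile of a stage game can be turned into an $\epsilon$-Nash equilibrium by changing at most $d(\epsilon/4)$ actions in expectation, whatever the population size.
- **Dichotomy.** Every utility class is either learnable from $O(\log N)$ episodes in nearly linear time, or requires $2^{\Omega(N)}$ episodes. The algorithm needs no exploration and never estimates the utilities or the latent outcomes.
- **Optimal exponent.** A matching lower bound shows that $K\ge2$ objectives can simulate a hard game with $\Omega(K/\epsilon^2)$ agents. In the LOD model, polynomially many samples therefore suffice exactly when $K/\epsilon^2=O(\log N)$.

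Related work is discussed in Appendix A, and all proofs are in Appendix B.

## 2 Our Method: Sparse Equilibrium Repair

**Preliminaries.** A Markov game has $N\ge2$ agents, $S$ states, $A\ge 2$ actions per agent, horizon $H$ and initial state $s_1$. At step $h$, a reward vector $r_h\in[0,1]^N$ and the next state are drawn from an unknown law that depends on $(h,s_h,a_h)$, where $a_h\in[A]^N$ is the joint action. The value of agent $i$ is $V_i^\pi=\frac1H\mathbb E_\pi\sum_h r_{h,i}$. An *$\epsilon$-Nash equilibrium* is a Markov product policy from which no agent gains more than $\epsilon$ by deviating, even to a history-dependent policy. The learner observes states, actions and rewards.

In a stage game $Q:[A]^N\to[0,1]^N$, the regret of agent $i$ at a product profile $\pi$ is $\mathrm{reg}_i(\pi)=\max_bQ_i(b,\pi_{-i})-Q_i(\pi)$.

### 2.1 Framework: Utility Classes and the Objective Dimension

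Let $\mathcal F$ be a set of latent outcomes and $\mathcal U$ a class of functions $\mathcal F\to[0,1]$. For $u_1,\dots,u_m\in\mathcal U$, with repetitions allowed, put
$$W(u_1,\dots,u_m)=\mathrm{conv}\{(u_1(F),\dots,u_m(F)):F\in\mathcal F\}.$$
A Markov game is a **$\mathcal U$-game** if there are $u_1,\dots,u_N\in\mathcal U$ such that
$$\mathbb E[r_h\mid s_h=s,a_h=a]\in W:=W(u_1,\dots,u_N)\qquad\text{for all }h,s,a.$$
In words, the state and joint action determine a lottery over outcomes, and agent $i$ receives a noisy observation of its utility. The bounded LOD reward model is the case $\mathcal F=[0,1]^K$ and $u_i(F)=\gamma_i^\top F$, with $\gamma_i$ in the simplex.

For independent uniform signs $\sigma_j$, define
$$\mathcal R(m)=\sup_{u_1,\dots,u_m\in\mathcal U}\mathbb E\sup_{F\in\mathcal F}\sum_{j=1}^m\sigma_ju_j(F),\qquad d(\epsilon)=\min\{m\ge1:\mathcal R(m)\le\epsilon m\}.$$
We call $d(\epsilon)$, which may be infinite, the **objective dimension**. We also use the fat-shattering dimension $v(t)$. This is the supremum of all $m$ for which some $W(u_1,\dots,u_m)$ contains a translate of $[0,t]^m$.

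### 2.2 An Incentive Budget and Sparse Equilibria

Fix $\alpha>0$ and an integer $d\ge d(\alpha/4)$. A vector-valued function or random vector is *$\alpha$-admissible* if, for some fixed $\lambda\in[0,1]$, all its values are within $\ell_\infty$-distance $\alpha/8$ of $\lambda W$. The first proposition limits the total incentive that admissible payoffs can give to independent agents.

**Proposition 2.1 (Incentive Budget).** *Let $\xi_1,\dots,\xi_N$ be independent Bernoulli variables with means $p_i$. Let $X$ be an $\alpha$-admissible random vector, arbitrarily dependent on them. Then*
$$\sum_i\mathrm{Cov}(\xi_i,X_i)\le\frac{3\alpha}4\sum_ip_i+\frac{\alpha d}4 .$$

Now let each agent move from a reference strategy toward a best response, stopping as soon as its regret falls to $\alpha$. Every agent that moves retains an incentive of size $\alpha$, and the budget cannot pay for many such agents.

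**Proposition 2.2 (Sparse Equilibria).** *For every $\alpha$-admissible stage game and product profile $\rho$, there are strategies $\beta_i$ and weights $t_i\in[0,1]$ such that*
$$\pi_i=(1-t_i)\rho_i+t_i\beta_i\quad\text{is an $\alpha$-Nash equilibrium and}\quad\sum_it_i\le d.$$
*If $\rho_i(b)\ge1/B$ for all $i,b$, then at most $Bd$ of the $t_i$ are nonzero.*

### 2.3 Algorithm

Data are collected under a known Markov product policy $\rho$ that gives every action probability at least $1/B$, where $B$ is an integer. Uniform play has $B=A$. Given $\epsilon,\delta\in(0,1/2]$, set $\alpha=\epsilon/(12H)$, take an integer $d\ge d(\alpha/4)$, and let
$$\zeta=\frac\alpha{16H},\qquad m=Bd,\qquad k=\Big\lceil2d+\log_2\frac1\zeta\Big\rceil,\qquad\iota=\log\frac{4SHN(NA+1)^{k+1}}\delta,$$
$$n_0=\lceil8B^{k+1}\iota/\zeta^2\rceil,\qquad n=\lceil2SB^{(k+1)(H-1)}n_0/\alpha\rceil .$$

**Patterns and Candidates.** Fix a step and a state, and write $\rho_i$ for agent $i$'s strategy there. A *pattern* $p$ assigns actions to $|p|$ of the agents. The pattern $p[i\leftarrow b]$ adds or overwrites the assignment of $b$ to agent $i$.

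A *candidate* is an $N\times A$ array $y$ of nonnegative multiples of $\alpha/(Am)$. It has at most $m$ nonzero rows, and its row sums satisfy $|y_i|\le1$ and $\sum_i|y_i|\le d$. It represents the profile
$$\pi^y_i=(1-|y_i|)\rho_i+y_i .$$
To sample from $\pi^y$, draw a pattern $p_y$ that assigns $b$ to $i$ with probability $y_i(b)$, independently over agents, and let unassigned agents follow $\rho$. Let $\bar p_y$ equal $p_y$ if $|p_y|\le k$, and the empty pattern otherwise.

**Estimates.** Given samples $(a,X)$ with $X\in[0,1]^N$, let $\hat Q(p)$ be the average of $X$ over the samples whose joint action agrees with $p$, or zero if there are none. Define
$$\hat Q(y)=\mathbb E\,\hat Q(\bar p_y),\qquad\widehat{\mathrm{reg}}_i(y)=\max_b\mathbb E\,\hat Q_i(\bar p_y[i\leftarrow b])-\hat Q_i(y).$$
Both expectations are over the pattern only, and have at most $(A+1)^m$ terms.

> **Algorithm 1: Sparse Equilibrium Repair**
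>
> Collect $H$ independent batches of $n$ episodes under $\rho$. Set $\hat V_{H+1}=0$. For $h=H,\dots,1$:
>
> 1. Call $s$ *known* if at least $n_0$ episodes of batch $h$ have $s_h=s$. Some state is known, since $n\ge Sn_0$.
> 2. For each known $s$, form the samples $\big(a_h,\ r_h/H+\hat V_{h+1}(s_{h+1})\big)$ from the first $n_0$ such episodes. Start with $\mathcal C=\emptyset$.
>    - (a) By enumeration, find a candidate $y$ that vanishes outside $\mathcal C$ and has $\widehat{\mathrm{reg}}_i(y)\le4\alpha$ for all $i\in\mathcal C$. If there is none, take $y=0$ and go to (c).
>    - (b) If some agent has $\widehat{\mathrm{reg}}_i(y)>4\alpha$, add one such agent to $\mathcal C$ and return to (a).
>    - (c) Set $\pi_h(\cdot|s)=\pi^y$ and $\hat V_h(s)=\hat Q(y)$.
> 3. At every other state, keep $\rho$ and copy $\hat V_h$ from a known state.

## 3 Theoretical Results

**Theorem 3.1 (Upper bound).** *In every $\mathcal U$-game, Algorithm 1 returns an $\epsilon$-Nash equilibrium with probability at least $1-\delta$. With $d=d(\epsilon/(48H))$, it uses at most*
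$$S\cdot B^{O(H(d+\log(H/\epsilon)))}\cdot\log(SN/\delta)$$
*episodes. On the success event it performs $O(SN\log(SN/\delta))$ arithmetic operations, with a constant that depends only on $B,H,\epsilon,d$.*

The algorithm uses nothing about $\mathcal U$ beyond the number $d$. The next theorem applies even to learners that know all the utilities and choose joint actions adaptively.

**Theorem 3.2 (Lower bound).** *There are absolute constants $c_0>0$ and $C_0\ge2$ with the following property. Suppose $v(t)\ge2$, $0<\epsilon\le t/C_0$ and $N\ge C_0$. Any learner that finds an $\epsilon$-Nash equilibrium with probability at least $2/3$ in every $\mathcal U$-game with $S=H=1$ and $A=2$ needs at least*
$$\exp\big(c_0\min\{N,\ v(t)\,t^2/\epsilon^2\}\big)$$
*episodes.*

Placing a hard game directly on $v(t)$ shattered agents would give only the exponent $v(t)$. The additional factor $t^2/\epsilon^2$ is what makes the two theorems meet.

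**Assumption 3.1 (Nondegeneracy).** *There are $u,u'\in\mathcal U$ such that $1,u,u'$ are linearly independent.*

This fails only if all utilities are affine functions of a single one. It is used only in part (c) below. Some such condition is necessary there, since identical-interest games are learnable from $\mathrm{poly}(N,1/\epsilon)$ samples (Song et al., 2022).

Fix $S,A,H$. Let $n^*(N,\epsilon)$ be the least number of episodes with which some learner, possibly adaptive, finds an $\epsilon$-Nash equilibrium with probability at least $2/3$ in every $N$-agent $\mathcal U$-game.

**Theorem 3.3 (Characterization).** *Let $\mathcal U$ be any utility class.*

*(a) If $d(\epsilon)<\infty$ for all $\epsilon>0$, then $n^*(N,\epsilon)=O(\log N)$ for each fixed $\epsilon$. This is achieved from uniformly random play in time $O(N\log N)$.*

*(b) Otherwise, $n^*(N,\epsilon)=2^{\Omega(N)}$ for each sufficiently small fixed $\epsilon$.*

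*(c) In case (a), under Assumption 3.1, for all sufficiently small $\epsilon$ and all $N\ge C$,*
$$\exp\Big(c\min\Big\{N,\frac{d(C\epsilon)}{\log^2(1/\epsilon)}\Big\}\Big)\le n^*(N,\epsilon)\le\exp\big(C\,d(c\epsilon)\big)\log N,$$
*where $c,C>0$ depend only on $S,A,H$.*

Thus a class that can be learned from $2^{o(N)}$ adaptive episodes at every fixed accuracy, with unlimited computation, can also be learned from $O(\log N)$ random episodes in nearly linear time.

## 4 Examples

For the following classes the bounds match with no logarithmic loss in the exponent.

| Utility class | Parameter $\mathsf K$ |
|---|---|
| Mixtures $\gamma^\top F$ of $F\in[0,1]^K$, $K\ge2$ (the LOD model) | $K$ |
| All utilities of $F\in[0,1]^K$ that are 1-Lipschitz in $\ell_\infty$, $K\ge2$ | $K$ |
| $(1+\langle\gamma,F\rangle)/2$ with $\gamma,F$ in a Euclidean unit ball of any dimension $\ge2$ | $1$ |
| Binary goals, where $V\ge2$ is the largest number that can be met or missed in every combination | $V$ |

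**Corollary 4.1 (Sharp exponents).** *There are $c,C>0$, depending only on $S,A,H$, such that for each class above, all $\epsilon\le c$ and all $N\ge C$,*
$$\exp\big(c\min\{N,\mathsf K/\epsilon^2\}\big)\le n^*(N,\epsilon)\le\exp\big(C\mathsf K/\epsilon^2\big)\log N .$$
*In contrast, the class of all coordinatewise nondecreasing utilities of $F\in[0,1]^2$ falls under Theorem 3.3(b).*

Low rank is therefore not necessary for learnability, since the second and third classes allow reward matrices of rank $N$. A low-dimensional latent space is not sufficient, as the monotone class shows. Finally, at accuracy of order $1/\sqrt N$, two linear objectives already require $2^{\Omega(N)}$ samples.

## 5 Conclusion and Limitations

When the dynamics are unrestricted, the objective dimension decides whether shared objectives remove the curse of multi-agents for Nash equilibria. It also acts as the effective number of agents in the exponent.

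For general classes a factor $\log^2(1/\epsilon)$ separates our exponents. We do not determine the optimal dependence on $A$ and $H$, or the exponent for classes that violate Assumption 3.1. Algorithm 1 is trained centrally, has large constants and returns nonstationary policies. Its equilibrium stays close to the behavior policy and carries no welfare guarantee.

## Appendix A: Related Work

**The Curse of Multi-Agents.** Exponential query bounds for approximate Nash equilibria are due to Babichenko (2016), Chen et al. (2017) and Rubinstein (2016). In Markov games the curse has been broken for correlated and coarse correlated equilibria and for potential games (Jin et al., 2021; Song et al., 2022; Daskalakis et al., 2023). Ni et al. (2022) impose low rank on the transitions, and Foster et al. (2023) bound sample complexity through a complexity measure of the whole model class. Goldberg and Roth (2016) need only polynomially many queries for games with concise descriptions. Our games need not have one, because we restrict preferences only.

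**Pivotal Agents and Simple Equilibria.** The principle that few independent agents can influence a common outcome appears in Fudenberg et al. (1998), Al-Najjar and Smorodinsky (2000), and Sugaya and Wolitzky (2026). Proposition 2.1 is a Rademacher version of it, proved by standard symmetrization. Proposition 2.2 adds a fixed point at which the pivotal agents are also in equilibrium. Lipton et al. (2003) sparsify each agent's support, whereas we sparsify the set of agents that move. Daskalakis et al. (2024) use bounded density ratios to find a relaxed equilibrium, at a cost exponential in $N$. Our working set is in the spirit of the double oracle method (McMahan et al., 2003).

**Hardness with Few Objectives.** Two-team zero-sum games are PPAD-hard (Anagnostides et al., 2026; Bernasconi et al., 2026b), and min-max optimization at inverse-polynomial accuracy needs exponentially many queries (Bernasconi et al., 2026a). Theorem 3.1 covers team games in the complementary regime of fixed accuracy and action sets. Our reduction uses imitation games (McLennan and Tourky, 2005), Babichenko's threshold encoding, and Rubinstein's Brouwer lower bound. Its new component is a phase-tracking payoff that lets one bounded objective motivate $\Omega(1/\epsilon^2)$ agents.

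**Dimension Characterizations.** Theorem 3.3 parallels the characterization of uniform convergence by fat-shattering dimension (Alon et al., 1997). Agents take the place of sample points, and outcomes take the place of hypotheses.

## Appendix B: Theoretical Results

### B.1 Proof of Proposition 2.1

Set $\mathcal R(0)=0$. The function $\mathcal R$ is nondecreasing by Jensen's inequality, and subadditive by splitting the supremum. With $d'=d(\alpha/4)\le d$, this gives
$$\mathcal R(M)\le\lceil M/d'\rceil\,\mathcal R(d')\le\tfrac\alpha4(M+d).$$

Let $\xi'$ be an independent copy of $\xi$, and let $M=\#\{i:\xi_i\ne\xi_i'\}$, so that $\mathbb EM\le2\sum_ip_i$. Given the set where the copies differ, the nonzero differences are independent uniform signs. By Jensen's inequality,
$$\mathbb E\sup_{w\in W}\langle\xi-p,w\rangle\le\mathbb E\sup_{w\in W}\langle\xi-\xi',w\rangle\le\mathbb E\,\mathcal R(M)\le\frac\alpha2\sum_ip_i+\frac{\alpha d}4 .$$
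Admissibility gives
$$\langle\xi-p,X\rangle\le\lambda\sup_{w\in W}\langle\xi-p,w\rangle+\frac\alpha8\|\xi-p\|_1 .$$
Take expectations, and use $\lambda\le1$ and $\mathbb E|\xi_i-p_i|\le2p_i$. ∎

### B.2 Proof of Proposition 2.2

For a product profile $\pi$, define the continuous functions
$$g_i(\pi)=\max_bQ_i(b,\pi_{-i})-Q_i(\rho_i,\pi_{-i}),\qquad t_i(\pi)=1-\frac\alpha{\max\{g_i(\pi),\alpha\}} .$$
Map $\pi$ to the set of profiles $\big((1-t_i(\pi))\rho_i+t_i(\pi)\beta_i\big)_i$, where each $\beta_i$ is a mixed best response to $\pi_{-i}$. This correspondence has nonempty convex values and a closed graph. Kakutani's theorem gives a fixed point $\pi$. There,
$$\mathrm{reg}_i(\pi)=(1-t_i)g_i=\min\{g_i,\alpha\}.$$
So $\pi$ is an $\alpha$-Nash equilibrium, and each agent in $J=\{i:t_i>0\}$ has regret exactly $\alpha$.

Draw $a\sim\pi$. For $i\in J$, let $\xi_i$ indicate that $a_i$ is a best response to $\pi_{-i}$. Put $\xi_i=0$ for $i\notin J$. These variables are independent, and with $p_i=\mathbb E\xi_i$,
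$$\mathrm{Cov}(\xi_i,Q_i(a))=p_i\,\mathrm{reg}_i(\pi)=\alpha p_i .$$
Proposition 2.1 now yields $\sum_ip_i\le d$. For $i\in J$ we have $p_i\ge t_i$, which proves the first claim. Under the lower bound on $\rho$ we also have $p_i\ge t_i+(1-t_i)/B\ge1/B$, which proves the second. ∎

### B.3 Auxiliary Results

**Theorem B.1** (Rubinstein, 2016, Section 4.2). *There is a constant $\epsilon_0\in(0,1)$ such that the following task needs $2^{\Omega(n)}$ randomized queries. Given oracle access to a map $f:[0,1]^n\to[0,1]^n$ that is $(1/\epsilon_0)$-Lipschitz in the Euclidean norm, find $x$ with $\|f(x)-x\|_2\le\epsilon_0\sqrt n$.*

**Theorem B.2** (Rudelson and Vershynin, 2006). *For an absolute constant $C$,*
$$\mathcal R(m)\le C\sqrt m\int_0^1\sqrt{\min\{m,v(t)\}}\,dt .$$

This is their Theorem 1.2 combined with Dudley's entropy bound, applied to $W(u_1,\dots,u_m)$. As noted in their Section 2, a convex set $t$-shatters a set of coordinates exactly when its projection on them contains a cube of side $t$.

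For $\Psi:[0,1]^n\to\mathbb R$, let $\mathrm{osc}_j\Psi(y)$ be the maximum minus the minimum of $\Psi$ as $y_j$ varies, with the other coordinates fixed.

**Lemma B.3.** *Let $Y_1,\dots,Y_n\in[0,1]$ be independent, each with a law that dominates $\tau$ times Lebesgue measure. If $\Psi$ is $\Lambda$-Lipschitz in the Euclidean norm, then*
$$\mathrm{Var}\,\Psi(Y)\le\sum_j\mathbb E\big(\mathrm{osc}_j\Psi(Y)\big)^2\le\Lambda^2/\tau .$$

*Proof.* The first inequality follows from Efron–Stein. For smooth $\Psi$,
$$(\mathrm{osc}_j\Psi)^2\le\int_0^1(\partial_j\Psi)^2\,dy_j\le\tau^{-1}\,\mathbb E\big[(\partial_j\Psi(Y))^2\mid Y_{-j}\big].$$
Take expectations and sum over $j$. By extension and mollification, a general $\Psi$ is a uniform limit of smooth $\Lambda$-Lipschitz functions. ∎

### B.4 Proof of Theorem 3.1

Let $\lambda_h=(H-h+1)/H$. By induction, $\hat V_h(s)\in[0,\lambda_h]^N$. Treating $\hat V_{h+1}$ as fixed, define the stage game
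$$Q_h(s,a)=\mathbb E\big[r_h/H+\hat V_{h+1}(s_{h+1})\mid s_h=s,\ a_h=a\big].$$
We drop $(h,s)$ when it is clear. Write $Q(p)$ for the expected payoff vector when the agents in pattern $p$ follow it and all others follow $\rho$. Let $\mu_h$ be the law of $s_h$ under $\rho$.

**Step 1: Concentration.** We claim that with probability at least $1-\delta$:

- (E1) $\|\hat Q(p)-Q(p)\|_\infty\le\zeta$ at every known $(h,s)$, for all patterns with $|p|\le k+1$;
- (E2) every $(h,s)$ with $\mu_h(s)\ge2n_0/n$ is known.

Condition on batches $h+1,\dots,H$, which determine $\hat V_{h+1}$, and on the step-$h$ states in batch $h$. The $n_0$ samples at a known state are then i.i.d., and each agrees with $p$ with probability at least $B^{-k-1}$. By Chernoff's bound, at least $4\iota/\zeta^2$ of them agree, except with probability $e^{-\iota}$. Given which samples agree, Hoeffding's inequality bounds the failure probability of each coordinate by $2e^{-\iota}$. There are at most $(NA+1)^{k+1}$ patterns, so (E1) fails with probability at most $3\delta/4$.

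A state as in (E2) has at least $2n_0$ expected visits, so it is unknown with probability at most $e^{-n_0/4}\le e^{-\iota}$. Hence (E2) fails with probability at most $\delta/4$. Assume both events from now on.

For every candidate $y$, Markov's inequality for $2^{|p_y|}$ gives
$$\mathbb P(|p_y|>k)\le2^{-k}\prod_i(1+|y_i|)\le2^{-k}e^d\le\zeta .\tag{1}$$
Moreover $Q(\pi^y)=\mathbb E\,Q(p_y)$ and $Q(b,\pi^y_{-i})=\mathbb E\,Q(p_y[i\leftarrow b])$. Together with (E1), this gives
$$\|\hat Q(y)-Q(\pi^y)\|_\infty\le2\zeta,\qquad|\widehat{\mathrm{reg}}_i(y)-\mathrm{reg}_i(\pi^y)|\le4\zeta\le\alpha .\tag{2}$$

**Step 2: All stage games are admissible.** We show by backward induction that every $\hat V_h(s)$ is within $2\zeta(H-h+1)$ of $\lambda_hW$. This is clear for $h=H+1$.

Convexity gives $\frac1HW+\lambda_{h+1}W=\lambda_hW$. So every $Q_h(s,a)$, and every average of such vectors, is within $2\zeta(H-h)$ of $\lambda_hW$. At known states the claim follows from (2), and the other states copy a known one. Since $2\zeta H=\alpha/8$, every $Q_h(s,\cdot)$ is $\alpha$-admissible.

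**Step 3: The search succeeds.** Fix a known state and a set $\mathcal C$. Holding the agents outside $\mathcal C$ at $\rho$ gives an $\alpha$-admissible game on $\mathcal C$. Apply Proposition 2.2 to it, and round each $t_i\beta_i(b)$ down to a multiple of $\alpha/(Am)$. The result is a candidate.

At most $Am$ entries are rounded, so the total variation distances of the agents' strategies sum to at most $\alpha$. Each regret therefore changes by at most $2\alpha$. The agents in $\mathcal C$ now have regret at most $3\alpha$, and estimated regret at most $4\alpha$. Thus step (a) always finds a candidate. Step (b) enlarges $\mathcal C$, so the loop ends. By (2), at every known state,
$$\mathrm{reg}_i(\pi_h(\cdot|s))\le5\alpha\ \text{ for all }i,\qquad\|\hat V_h(s)-Q_h(s,\pi_h)\|_\infty\le\alpha .\tag{3}$$

**Step 4: The working set has size independent of $N$.** Suppose agent $i$ is added to $\mathcal C$ when the current profile is $\pi^{(i)}$. Let $J_i$ be the set of nonzero rows of the current candidate. It consists of at most $m$ agents, all added before $i$. By (2), some action $b_i$ satisfies
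$$Q_i(b_i,\pi^{(i)}_{-i})-Q_i(\pi^{(i)})\ge\alpha .$$

Color the agents greedily in order of addition with $m+1$ colors, giving $i$ a color not used on $J_i$. Fix a color class $I$, so that $J_i\cap I=\emptyset$ for all $i\in I$. Draw $a\sim\rho$. For $i\in I$, the density $L_i=\pi^{(i)}(a)/\rho(a)$ is at most $B^m$ and depends only on $a_{-I}$.

Given $a_{-I}$, let $\xi_i$ be $\mathbf 1\{a_i=b_i\}$ times an independent Bernoulli variable of mean $B^{-m}L_i$. The variables $(\xi_i)_{i\in I}$ are conditionally independent, and $\mathbb E\xi_i=B^{-m}\rho_i(b_i)$. By change of measure,
$$\mathbb E\,\mathrm{Cov}\big(\xi_i,Q_i(a)\mid a_{-I}\big)=B^{-m}\rho_i(b_i)\big(Q_i(b_i,\pi_{-i}^{(i)})-Q_i(\pi^{(i)})\big)\ge\alpha\,\mathbb E\xi_i .$$
Apply Proposition 2.1 conditionally and then average. This gives $\sum_{i\in I}\mathbb E\xi_i\le d$, so $|I|\le B^{m+1}d$. Consequently
$$|\mathcal C|\le(m+1)B^{m+1}d .$$
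The numbers of iterations and of candidates examined are thus bounded in terms of $B,H,\epsilon,d$. Computing all $N$ estimated regrets of one candidate takes $O(Nn_0)$ operations. This proves the time bound.

**Step 5: Unknown states are rarely reached.** Let $\pi'=(\pi_i',\pi_{-i})$ be any unilateral deviation, possibly $\pi$ itself. At each step, generate the other agents' actions by first drawing their pattern.

Given the past, the probability that this pattern has size at most $k$ and the joint action is $a$ is at most $B^{k+1}\rho_h(a|s_h)$. Hence the probability of reaching $s_h=s$ with all earlier patterns of size at most $k$ is at most $B^{(k+1)(h-1)}\mu_h(s)$. By (1) and (E2),
$$\mathbb P_{\pi'}(s_h\text{ is unknown})\le H\zeta+B^{(k+1)(H-1)}\,\frac{2Sn_0}n\le2\alpha .$$

**Step 6: The Nash gap.** Telescoping gives
$$V_i^{\pi'}-\hat V_{1,i}(s_1)=\sum_{h=1}^H\mathbb E_{\pi'}\big[Q_{h,i}(s_h,a_h)-\hat V_{h,i}(s_h)\big].$$
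By (3) and Step 5, each summand is at most $6\alpha+2\alpha$. When $\pi'=\pi$, each summand is at least $-\alpha-2\alpha$. Therefore $V_i^{\pi'}-V_i^\pi\le11H\alpha\le\epsilon$. The number of episodes is $Hn$, which satisfies the stated bound. ∎

### B.5 Proof of Theorem 3.2

We reduce from Theorem B.1. The difficulty is to give each of $\ell$ agents a stake of order $1/\sqrt\ell$ in one bounded objective. The sum of these stakes ranges over an interval of length about $\sqrt\ell$, but under independent play it fluctuates only by a small constant. We therefore pass the sum through a sinusoid. Two further agents, who hold a different objective, are paid to make the sinusoid increasing where the sum concentrates.

**Step 1: Parameters.** Fix the absolute constants
$$L=\frac1{\epsilon_0},\quad\beta=\frac{\epsilon_0}{50L},\quad q=\lceil\beta^{-2}\rceil,\quad\tau=\beta^2,\quad\kappa=\frac{\beta^2}{2qL},\quad C_1=\frac6{\kappa\beta^2}.$$
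Take $C_0\ge\max\{C_1,6q\}$ and put $N'=N/(3q)$. Let $K$ be the largest even integer not exceeding $\min\{v(t),N'\}$, and set
$$\ell=\Big\lfloor\min\Big\{\frac{t^2}{C_1^2\epsilon^2},\frac{N'}K\Big\}\Big\rfloor,\qquad n=\frac{K\ell}2,\qquad\lambda=\frac\kappa{\sqrt\ell}.$$
Then $K\ge2$ and $\ell\ge1$. Each of the two roundings loses a factor of at most two, so
$$n\ge\frac18\min\Big\{\frac N{3q},\ \frac{v(t)\,t^2}{C_1^2\epsilon^2}\Big\}.\tag{4}$$
Choose $u_1,\dots,u_K\in\mathcal U$ and $w\in\mathbb R^K$ with $w+[0,t]^K\subseteq W(u_1,\dots,u_K)$.

**Step 2: The game.** Let $f:[0,1]^n\to[0,1]^n$ be $L$-Lipschitz. For $z=(z',z'')\in[0,1]^n\times[0,1]^n$, put $g(z)=(f(z''),z')$. Call the two groups of $n$ coordinates the *sides*. The map $g$ is $L$-Lipschitz, and its coordinates on one side depend only on the other side.

Split each side into $K/2$ blocks of $\ell$ coordinates, giving blocks $I_1,\dots,I_K$. Match the blocks across the two sides, and write $\bar k$ for the partner of block $k$. There are two kinds of agents.

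- For $j\in I_k$ and $r\in[q]$, *worker* $(j,r)$ has utility $u_k$ and chooses $x_{jr}\in\{0,1\}$.
- The two *controllers* of block $k$ have utility $u_{\bar k}$ and choose $c_k,c_k'\in\{\pm1\}$, respectively.

This uses $K(q\ell+2)\le N$ agents. Any remaining agents have utility $u_1$, and their actions are ignored.

Let $Z_j=\frac1q\sum_rx_{jr}$. Independently for each $j$, nature sets $Y_j=Z_j$ with probability $1-\tau$, and otherwise draws $Y_j$ uniformly from $[0,1]$. Define
$$T_k=\lambda\sum_{j\in I_k}\sum_{r=1}^qx_{jr}\Big(g_j(Y)-\frac rq\Big),\qquad\phi_k(\theta)=c_k\sin\theta-c_k'\cos\theta,$$
$$G_k=\phi_k(T_k)+\kappa\,\phi_{\bar k}'(T_{\bar k}).$$
The function $\phi_k$ and its derivatives are bounded by $\sqrt2$, so $|G_k|\le3$. Every agent with utility $u_k$ receives $w_k+t(G_k+3)/6$. This is a $\mathcal U$-game, and one episode can be simulated with one query to $f$.

Fix any $\epsilon$-Nash equilibrium. All expectations below are over its actions and nature's noise. Measured in the payoffs $G_k$, each agent's regret is at most
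$$6\epsilon/t\le\lambda\beta^2 .\tag{5}$$

**Step 3: Each $T_k$ concentrates.** Given the actions of the workers in block $k$, the variable $T_k$ is a function of the coordinates of $Y$ on the other side. These coordinates are independent of one another and of those actions. The function has Lipschitz constant at most $\lambda q\sqrt\ell L=\beta^2/2$. By Lemma B.3, its conditional variance is at most $\beta^2/4$, and
$$\sum_j\mathbb E(\mathrm{osc}_jT_k)^2\le\beta^2/4 .\tag{6}$$
The conditional mean is a linear form in $q\ell$ independent bits, with coefficients bounded by $\lambda$. Its variance is at most $\kappa^2q/4\le\beta^2/4$. Hence $\mathrm{Var}\,T_k\le\beta^2$. Write $m_k=\mathbb ET_k$.

**Step 4: The controllers create a positive slope.** The controllers of block $k$ affect their own payoff $G_{\bar k}$ only through
$$\kappa\phi_k'(T_k)=\kappa(c_k\cos T_k+c_k'\sin T_k).$$
Their actions are independent of $T_k$. By (5) and $\lambda\le\kappa$,
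$$\mathbb E\phi_k'(T_k)\ge|\mathbb E\cos T_k|+|\mathbb E\sin T_k|-2\beta^2\ge\mathbb E\cos(T_k-m_k)-2\beta^2\ge1-3\beta^2 .$$
Since $\phi_k'$ is $\sqrt2$-Lipschitz, the mean slope at $m_k$ satisfies
$$\eta_k:=\mathbb E\phi_k'(m_k)\ge1-3\beta^2-\sqrt2\beta\ge\tfrac12 .$$

**Step 5: The workers' incentives.** Let $j\in I_k$ and $\bar g_j=\mathbb Eg_j(Y)$. Let $\Delta_{jr}$ be the change in $\mathbb EG_k$ when worker $(j,r)$ switches from action 0 to action 1. We treat the two terms of $G_k$ separately.

The variable $T_k$ does not depend on $Y_j$, so the switch adds exactly $\lambda(g_j(Y)-r/q)$ to it. By the mean value theorem, $\phi_k(T_k)$ changes by $\lambda(g_j(Y)-r/q)\phi_k'(\theta)$, for some $\theta$ with $|\theta-T_k|\le\lambda\le\beta$. We have
$$\mathbb E|\phi_k'(\theta)-\phi_k'(m_k)|\le2\sqrt2\beta\le3\beta,$$
and $\phi_k'(m_k)$ is independent of $Y$. So the first term contributes $\lambda\eta_k(\bar g_j-r/q)$ to $\Delta_{jr}$, up to an error of $3\lambda\beta$.

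The switch affects $T_{\bar k}$ only through $Y_j$. So the second term contributes at most $\sqrt2\kappa\,\mathbb E\,\mathrm{osc}_jT_{\bar k}=\lambda e_j$ in absolute value, where $e_j=\sqrt{2\ell}\;\mathbb E\,\mathrm{osc}_jT_{\bar k}$. By (6), $\sum_{j\in I_k}e_j^2\le\ell\beta^2$. Altogether,
$$\Big|\frac{\Delta_{jr}}\lambda-\eta_k\Big(\bar g_j-\frac rq\Big)\Big|\le3\beta+e_j,\qquad\|e\|_2\le\beta\sqrt{2n}.\tag{7}$$

**Step 6: Decoding a fixed point.** Let $z=\mathbb EZ$, which can be read off the equilibrium without queries.

Suppose $|\bar g_j-r/q|>8\beta+2e_j$. By (7), $\Delta_{jr}$ has the sign of $\bar g_j-r/q$, and $|\Delta_{jr}|\ge\lambda\beta$. By (5), this worker plays $\mathbf 1\{r/q\le\bar g_j\}$ with probability at least $1-\beta$.

At most $q(16\beta+4e_j)+1$ values of $r$ fail the supposition. Also, $\frac1q\sum_r\mathbf 1\{r/q\le\bar g_j\}$ is within $1/q$ of $\bar g_j$. Therefore
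$$|z_j-\bar g_j|\le17\beta+4e_j+2/q\le18\beta+4e_j,\qquad\|z-\bar g\|_2\le22\beta\sqrt{2n}.$$

Next, $\mathbb E(Y_j-z_j)^2\le\tau+1/(4q)\le2\beta^2$, so
$$\|\bar g-g(z)\|_2\le L\,\mathbb E\|Y-z\|_2\le2L\beta\sqrt{2n}.$$
It follows that $\|g(z)-z\|_2\le24L\beta\sqrt{2n}$. Finally,
$$\|f(z'')-z''\|_2\le\|f(z'')-z'\|_2+\|z'-z''\|_2\le\sqrt2\,\|g(z)-z\|_2\le48L\beta\sqrt n\le\epsilon_0\sqrt n .$$

A learner thus solves the problem of Theorem B.1 with one query per episode. By (4), choosing $C_0$ large makes $n$ large enough for that theorem to apply, and the stated bound follows. ∎

### B.6 Proof of Theorem 3.3

Part (a) is Theorem 3.1 with uniform $\rho$ and $\delta=1/3$.

For the other parts, let $\epsilon\le1/C_0$ and define
$$D(\epsilon)=\sup\{v(t)t^2/\epsilon^2:\ t\ge C_0\epsilon,\ v(t)\ge2\},$$
with $\sup\emptyset=0$. A one-shot binary-action game embeds in a game with any $S,A,H$: duplicate actions, play the game at step 1, and pay a fixed vector of $W$ afterwards. This divides regrets by $H$. So for $N\ge C_0$ and $D(H\epsilon)>0$, Theorem 3.2 gives
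$$n^*(N,\epsilon)\ge\exp\big(c_0\min\{N,D(H\epsilon)\}\big).\tag{8}$$

We now compare $D$ with $d$. For $t\ge C_0\epsilon$ we have $\sqrt{v(t)}\le1+\epsilon\sqrt{D(\epsilon)}/t$. Splitting the integral in Theorem B.2 at $C_0\epsilon$ gives
$$\frac{\mathcal R(m)}m\le C\Big(C_0\epsilon+\frac{1+\epsilon\sqrt{D(\epsilon)}\log(1/\epsilon)}{\sqrt m}\Big).$$
With $C_2=C(C_0+2)$, it follows that
$$d(C_2\epsilon)\le\big\lceil\max\{\epsilon^{-2},\ D(\epsilon)\log^2(1/\epsilon)\}\big\rceil .\tag{9}$$

If $d$ is infinite at some scale, it is infinite at all smaller scales. Then (9) forces $D(\epsilon)=\infty$ for all small $\epsilon$, and (8) proves (b).

Under Assumption 3.1, the convex set $W(u,u')$ has nonempty interior, so $v(t_0)\ge2$ for some $t_0>0$. For small $\epsilon$ this gives $D(\epsilon)\ge2t_0^2/\epsilon^2$, and (9) becomes
$$d(C_2\epsilon)\le2D(\epsilon)\log^2(1/\epsilon).$$
Together with (8), this is the lower bound in (c).

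Taking $m$ copies of $u$ shows that $\mathcal R(m)\ge\frac{t_0}2\mathbb E|\sum_j\sigma_j|=\Omega(t_0\sqrt m)$. Hence $d(\epsilon)=\Omega(t_0^2/\epsilon^2)$. For small $\epsilon$, the term $\log(H/\epsilon)$ in Theorem 3.1 is therefore at most $d$, which gives the upper bound in (c). ∎

### B.7 Proof of Corollary 4.1

By Theorem 3.1 and (8), it suffices to show that $\mathcal R(m)=O(\sqrt{\mathsf Km})$ and $v(1/2)\ge\max\{2,\mathsf K\}$.

*Mixtures.* By Cauchy–Schwarz,
$$\mathbb E\sup_F\sum_j\sigma_j\gamma_j^\top F=\frac12\sum_k\mathbb E\Big|\sum_j\sigma_j\gamma_j(k)\Big|\le\frac12\sum_k\Big(\sum_j\gamma_j(k)^2\Big)^{1/2}\le\frac12\sqrt{Km}.$$
The $K$ coordinate functions give $v(1)\ge K$.

*Lipschitz utilities.* The vectors $(u_j(F))_j$ have an $\ell_\infty$-cover of radius $t$ and size $\lceil1/t\rceil^K$. Dudley's bound then gives $\mathcal R(m)=O(\sqrt{Km})$. The class contains the coordinate functions, so $v(1)\ge K$.

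*Euclidean utilities.* Here $\mathcal R(m)\le\frac12\sup_{\gamma_1,\dots,\gamma_m}\mathbb E\|\sum_j\sigma_j\gamma_j\|_2\le\frac12\sqrt m$. Two orthogonal unit vectors produce a disk of radius $1/2$, which contains a square of side $1/2$.

*Binary goals.* The vectors $(u_j(F))_j$ form a class of VC dimension at most $V$, so the standard VC bound gives $\mathcal R(m)=O(\sqrt{Vm})$. By definition, $v(1)\ge V$.

*Monotone utilities.* The points of $[0,1]^2$ with $F_1+F_2=1$ are pairwise incomparable. So every 0/1 labeling of finitely many of them extends to a nondecreasing utility. Index $2^m$ such points by $\{0,1\}^m$, and let $u_j$ read the $j$-th bit. This shows that $\mathcal R(m)\ge m/2$ for every $m$, so $d(\epsilon)=\infty$ for $\epsilon<1/2$. ∎
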